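\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newtheorem*{ntn}{Notations}
\numberwithin{equation}{section}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\chr}{\operatorname{char}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The sparse rank of two tensors]{The Sparse Rank of Matrix Multiplication and Determinant Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kim, Ju and Kim search for tensor decompositions in dictionaries of products of linear forms, each form involving at most two entries of the input. We ask how short a decomposition such a dictionary can contain. For each fixed $s\geq 2$ and over every field, the least number of products of $s$-sparse linear forms in a bilinear algorithm for $n\times n$ matrix multiplication is $\big(\frac{s+2}{s(s+1)}+o(1)\big)n^3$. For $s=2$ the constant is $2/3$. In characteristic $0$, this number is $n^3/s$ up to a factor $O(\log^3 s)$ whenever $2\leq s\leq n^{1/5}$. For the $n\times n$ determinant, with $s=2$ and in characteristic $\neq 2$, the least number is exactly $n!/2^{n/2-1}$ for even $n$, and we determine it up to a factor $1+O(1/n)$ for odd $n$. In particular, it equals the tensor rank of the determinant if and only if $n\leq 4$.
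\end{abstract}

\maketitle

\section{Introduction}

A CP decomposition writes a multilinear map as a sum of products of linear forms, and the least possible number of products is the tensor rank. Short decompositions are hard to find, so one often looks for them inside a prescribed set of candidate products, called a dictionary. Kim, Ju and Kim \cite{KJK} carried out such a search by sparse regression (LASSO and a group sparse variant). They recovered Strassen's algorithm \cite{Strassen} and discovered a $12$-term formula for the $4\times4$ determinant, which Han, Ju and Kim later proved to be optimal \cite{HJK}.

In all the dictionaries of \cite{KJK}, each linear form is an entry of the input, or the sum or the difference of two entries. The products may then be combined with arbitrary coefficients. This suggests a question which does not depend on any optimization method: \emph{how short is the shortest decomposition contained in a dictionary of this kind?} We write $\rank_s$ for the least number of products when every linear form involves at most $s$ entries.

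In this paper, we study this question for the two families of tensors treated in \cite{KJK}. Our main result concerns the $n\times n$ matrix multiplication tensor $M_{\langle n\rangle}$. Over every field and for every fixed $s\geq2$, we prove in Theorem \ref{Thm:MM} that
\begin{equation}\label{Eq:Limit}
\lim_{n\to\infty}\frac{\rank_s(M_{\langle n\rangle})}{n^3}=\frac{s+2}{s(s+1)}.
\end{equation}
The lower bound holds for all matrix sizes, with no error term. In characteristic $0$ it remains correct up to a factor $O(\log^3s)$ for $s\leq n^{1/5}$ (Theorem \ref{Thm:Growing}).

Let us compare \eqref{Eq:Limit} with earlier work. Strassen's algorithm, applied to all $2\times2$ submatrices, uses $(7/8+o(1))n^3$ products of $2$-sparse forms. The Hopcroft--Kerr algorithm \cite{HK} leads to $(3/4+o(1))n^3$ products. Pan's first trilinear aggregation scheme \cite{Pan} has only $n^3/2+3n^2$ products for even $n$. Its main terms are products of two binomials, but its correction terms contain long linear forms. By \eqref{Eq:Limit}, binomials alone reach $2/3$ and cannot go below it. For large $s$, an arbitrary algorithm applied to $\sqrt s\times\sqrt s$ submatrices saves a factor of at most $\sqrt s$, whereas the optimal saving is about $s$. Sparsity has also been used to reduce the number of additions in a given algorithm, see for instance \cite{BS}. We are not aware of an earlier determination of the limit \eqref{Eq:Limit} for any $s\geq2$.

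For the determinant tensor $\det_n$, assume that the characteristic is not $2$. Ju, Kim and Kim \cite{JKK} extended the $12$-term formula to one with $n!/2^{\lfloor n/2\rfloor-1}$ products of $2$-sparse forms. We prove in Theorem \ref{Thm:Det} that it is a shortest formula of this kind for every even $n$. For odd $n\geq5$ we give a shorter one, which is optimal up to a factor $1+O(1/n)$; the exact value in this case remains open. Comparing with the bounds of \cite{HGJ,JCK} on the tensor rank, we find that $n=4$ is the last size for which such a dictionary contains a decomposition of $\det_n$ whose length is the tensor rank.

Section \ref{Sect:Preliminaries} fixes the definitions. In Section \ref{Sect:Method}, we set up the weights that give our lower bounds, and an identity that gives the upper bound in \eqref{Eq:Limit}. In Section \ref{Sect:Results}, we apply them first to matrix multiplication and then to determinants.

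\section{Preliminaries}\label{Sect:Preliminaries}

\subsection{Sparse rank}

\begin{ntn} The following conventions are used below.
\begin{itemize}
\item $\K$ : a field, arbitrary unless stated otherwise;
\item $[d]=\{1,\dots,d\}$;
\item a vector or a matrix is \emph{$s$-sparse} if at most $s$ of its coordinates in the standard basis are nonzero.
\end{itemize}
\end{ntn}

\begin{dfn}[Sparse rank]
Let $\mathcal T:V_1\times\cdots\times V_d\to W$ be a multilinear map, where each $V_a$ has a standard basis. A CP decomposition
\[
\mathcal T=\sum_{t=1}^r f_{t,1}\otimes\cdots\otimes f_{t,d}\otimes w_t,\qquad f_{t,a}\in V_a^*,\quad w_t\in W,
\]
is \emph{$s$-sparse} if every $f_{t,a}$ is $s$-sparse. The least such $r$ is denoted by $\rank_s(\mathcal T)$.
\end{dfn}

There is no condition on $w_t$. This agrees with the group sparse problem of \cite{KJK}, where a product is counted once however many outputs use it. We allow arbitrary coefficients in the linear forms, but our constructions use only $0$ and $\pm1$ there. Hence our results also hold for dictionaries made of sums and differences. Note that setting variables to zero preserves $s$-sparsity. We always discard zero summands.

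\subsection{The two tensors}
Let $a_{ij}$ and $b_{jk}$ be the coordinate functions on $n_1\times n_2$ and $n_2\times n_3$ matrices, and let $c_{ik}$ be the standard basis of the $n_1\times n_3$ matrices. Let $x_1,\dots,x_n$ be the coordinate functions on $\K^n$. We consider
\[
M_{\langle n_1,n_2,n_3\rangle}=\sum_{i,j,k}a_{ij}\otimes b_{jk}\otimes c_{ik},\qquad
{\det}_n=\sum_{\sigma\in S_n}\sgn(\sigma)\,x_{\sigma(1)}\otimes\cdots\otimes x_{\sigma(n)},
\]
and put $M_{\langle n\rangle}=M_{\langle n,n,n\rangle}$. For $\det_n$ the codomain is $\K$, so all $n$ factors of a summand are required to be sparse.

The following known results, stated for $\chr(\K)\neq2$, are needed only in Corollary \ref{Cor:Last}. We have $\rank(\det_3)=5$ \cite{KM} and $\rank(\det_4)=12$ \cite{HJK}. Houston, Goucher and Johnston \cite{HGJ} proved $\rank(\det_n)\leq B_n$, where $B_n$ is the Bell number. Ju, Choi and Kim \cite{JCK} improved this to
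\begin{equation}\label{Eq:Bell}
\rank({\det}_n)\leq B_n-2^{n-1}+n+1\qquad(n\geq4).
\end{equation}

\subsection{Distinct representatives}\label{Subsec:SDR}
Consider a family of subsets $U_a\subset[n]$ of size $1$ or $2$. A \emph{system of distinct representatives} (SDR) chooses an element from each $U_a$ so that the chosen elements are distinct. We draw the family as a multigraph on $[n]$, in which $U_a$ is an edge if $|U_a|=2$ and a half-edge if $|U_a|=1$. We call both of them \emph{members}, and we regard a double edge as a cycle of length $2$.

The number of SDRs is multiplicative over connected components. A component with $v$ vertices has at least $v-1$ members, and removing leaves one at a time gives the following counts.
\begin{itemize}
\item With $v-1$ members, it is a tree. It has $v$ SDRs, one for each choice of the unused vertex.
\item With $v$ members, either it is a tree with one half-edge attached and has $1$ SDR, or it has exactly one cycle and no half-edge and has $2$ SDRs.
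\item With more than $v$ members, it has no SDR.
\end{itemize}

\section{Method}\label{Sect:Method}

To obtain a lower bound, we give a weight to each summand. We show that the total weight of a decomposition is large, and that the weight of one sparse summand is small.

\subsection{Weights for matrix multiplication}
Put $N=n_1n_2n_3$ and fix a decomposition
\[
M_{\langle n_1,n_2,n_3\rangle}=\sum_{t=1}^r\alpha_t\otimes\beta_t\otimes\gamma_t .
\]
We regard $\alpha_t,\beta_t,\gamma_t$ as matrices. Let $p_{tj}$ be the number of nonzero entries in column $j$ of $\alpha_t$, and let $q_{tj}$ be the number in row $j$ of $\beta_t$. Then
\[
\eta_t=\sum_jp_{tj}q_{tj}
\]
counts the monomials of the form $a_{ij}\otimes b_{jk}$ that occur in $\alpha_t\otimes\beta_t$.

We call $t$ a \emph{row term} if $\gamma_t$ is supported in a single row, say row $i_t$. For a row term, let $\alpha_t^{-}$ be obtained from $\alpha_t$ by setting the rows $i>i_t$ to zero, and $\alpha_t^{+}$ by setting the rows $i<i_t$ to zero. Define
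\[
\rho_t=\tfrac12\big(\rank\alpha_t^-+\rank\alpha_t^+\big),\qquad
d_t=\#\{j\mid \alpha_t(i_t,j)\neq0,\ q_{tj}=1\}.
\]
For all other $t$, define $\rho_t=\rank\alpha_t$ and $d_t=0$. The weight of the summand $t$ will be $s\rho_t+\eta_t+d_t$.

The first lemma sharpens the inequality $\sum_t\rank\alpha_t\geq N$; compare the inner rank inequality of Friedman \cite{Friedman}.

\begin{lem}\label{Lem:Rank}
We have $\sum_t\rho_t\geq N$.
\end{lem}

\begin{proof}
Let $\Phi(\alpha,\beta,\gamma)$ be the $N\times N$ matrix whose entry in row $(i,j',k)$ and column $(i',j,k')$ is $\alpha(i,j)\beta(j',k)\gamma(i',k')$. It is linear in $\alpha$, and has rank at most $1$ when $\alpha$ has rank $1$. Hence its rank is at most $\rank\alpha$. The decomposition says that $\sum_t\Phi(\alpha_t,\beta_t,\gamma_t)$ is the identity matrix.

Replace $\alpha_t$ by $\alpha_t^-$ in every row term. Only entries with $i>i'$ change, so the sum is block triangular with identity blocks on the diagonal, and it still has rank $N$. The same is true for $\alpha_t^+$. Apply subadditivity of the rank to both sums and take the average.
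\end{proof}

\begin{lem}\label{Lem:Incidence}
We have $\sum_t(\eta_t+d_t)\geq2N$.
\end{lem}

\begin{proof}
For each pair $(i,j)$ we form a bipartite graph. One side is $[n_3]$, and the other consists of those $t$ with $\alpha_t(i,j)\neq0$ and $q_{tj}\geq1$. We join $t$ to $k$ if $\beta_t(j,k)\neq0$, so $t$ has degree $q_{tj}$. These graphs have $\sum_t\eta_t$ edges in total. The coefficient of $a_{ij}\otimes b_{jk}$ gives
\[
c_{ik}=\sum_{t\text{ adjacent to }k}\alpha_t(i,j)\beta_t(j,k)\,\gamma_t .
\]

Consider a connected component with $x$ vertices $t$ and $y$ vertices $k$. Its $y$ independent vectors $c_{ik}$ lie in the span of its $x$ vectors $\gamma_t$, so $x\geq y$. The component has at least $x+y-1$ edges. Thus it has at least $2y$ edges, unless $x=y$ and it has exactly $2y-1$ edges.

In this exceptional case the two spans coincide, so every $t$ in the component is a row term with $i_t=i$. There are fewer than $2x$ edges, so one of these $t$ has $q_{tj}=1$. Then $j$ is counted in $d_t$. The pair $(t,j)$ determines $i=i_t$ and hence the component. Therefore all the graphs together have at most $\sum_td_t$ exceptional components. Since the numbers $y$ add up to $N$, we obtain $\sum_t\eta_t\geq2N-\sum_td_t$.
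\end{proof}

\begin{lem}\label{Lem:Local}
If $s\geq2$ and $\alpha_t,\beta_t$ are $s$-sparse, then $s\rho_t+\eta_t+d_t\leq s(s+1)$.
\end{lem}

\begin{proof}
We drop the index $t$. Let $u\leq s$ be the number of nonzero columns of $\alpha$. Then $\rho\leq u$ and $d\leq u$.

Suppose that $u<s$. Since $d$ of the numbers $q_j$ equal $1$ and $d<s$, every $q_j$ is at most $s-d$. Summing over the nonzero columns of $\alpha$, we get
\[
\eta+d=\sum_jq_j+\sum_j(p_j-1)q_j+d\leq s+(s-u)(s-d)+d\leq s+(s-u)s .
\]
Adding $s\rho\leq su$ gives the claim.

Suppose that $u=s$. Every nonzero column of $\alpha$ has one nonzero entry, so $\eta\leq s$. This settles the case $d=0$. If $d\geq1$, at most $s-d$ nonzero entries of $\alpha$ lie outside row $i_t$, so $\rank\alpha^-+\rank\alpha^+\leq2+(s-d)$. Using $s\geq2$, we obtain
\[
s\rho+\eta+d\leq2s+\frac{s(s-d)}2+d\leq2s+\frac{s(s-1)}2+1\leq s(s+1).\qedhere
\]
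\end{proof}

\subsection{Weights for determinants}
Let $T=f_1\otimes\cdots\otimes f_n$ be a product of nonzero $2$-sparse forms on $\K^n$, and let $U_a$ be the support of $f_a$. Let $\mu(T)$ be the number of SDRs of $(U_1,\dots,U_n)$, and let $\mu_a(T)$ be the number of SDRs after $U_a$ is removed. Define
\[
w_a(T)=\begin{cases}\mu_a(T)&\text{if }|U_a|=2,\\ \mu_a(T)+\mu(T)&\text{if }|U_a|=1,\end{cases}
\qquad w(T)=\sum_{a=1}^nw_a(T).
\]

\begin{lem}\label{Lem:DetTotal}
Every $2$-sparse decomposition $\det_n=\sum_tT_t$ satisfies $\sum_tw(T_t)\geq2n\cdot n!$.
\end{lem}

\begin{proof}
Fix $a$. An injection $[n]\setminus\{a\}\to[n]$ extends uniquely to a permutation, so we may regard both $\mu_a$ and $\mu$ as counting permutations. Given $\sigma\in S_n$, substitute the $\sigma(b)$-th standard basis vector into the $b$-th argument for every $b\neq a$. Then $\det_n$ becomes $\pm x_{\sigma(a)}$. The summand $T_t$ becomes a multiple of its $a$-th factor, and this multiple is nonzero exactly when $\sigma$ is counted in $\mu_a(T_t)$.

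At least one summand survives. If only one does, its $a$-th factor has support $\{\sigma(a)\}$, and $\sigma$ is counted twice in $w_a(T_t)$. Thus $\sum_tw_a(T_t)\geq2\cdot n!$, and we sum over $a$.
\end{proof}

\begin{lem}\label{Lem:DetLocal}
Let $n\geq4$ and $m=\lfloor n/2\rfloor$. Then $w(T)\leq n2^m$ if $n$ is even, and $w(T)\leq(n+\frac32)2^m$ if $n$ is odd.
\end{lem}

\begin{proof}
Let $G$ be the multigraph of $(U_1,\dots,U_n)$. We use the counts of Section \ref{Subsec:SDR}.

\emph{Case 1: $\mu\neq0$.} Every component has as many members as vertices, and $\mu=2^c$, where $c$ is the number of cycles. Consider a component $C$ with $v$ vertices. An edge on its cycle has $w_a=v\mu/2$, and a half-edge has $w_a=(v+1)\mu$. Removing any other edge cuts off a tree, and $w_a$ is $\mu$ times the number of vertices of that tree. If $C$ has $k$ such edges, these numbers add up to the sum of the distances of $k$ vertices from the cycle or from the vertex of the half-edge. This sum is at most $1+2+\cdots+k$.

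Put $y_C=v-2$ if $C$ has a cycle, and $y_C=v$ otherwise. In these two cases, $\mu^{-1}\sum_{a\in C}w_a$ is at most
\[
\frac{(v-k)v}2+\binom{k+1}2\leq\frac{v^2}2\qquad\text{and}\qquad v+1+\binom v2,
\]
respectively. Both are at most $v+y_C(y_C+2)/2$. Since $y=\sum_Cy_C$ equals $n-2c$, we get
\[
w(T)\leq2^c\big(n+\tfrac12y(y+2)\big).
\]
Write $c=m-\delta$ with $\delta\geq0$, and note that $\delta(\delta+1)\leq2(2^\delta-1)$. If $n$ is even, then $y=2\delta$ and
\[
n+\tfrac12y(y+2)=n+2\delta(\delta+1)\leq n+4(2^\delta-1)\leq n2^\delta .
\]
If $n$ is odd, then $n\geq5$ and $y=2\delta+1$. Using $2\delta(\delta+2)\leq3\delta(\delta+1)$, we have
\[
n+\tfrac12y(y+2)=n+\tfrac32+2\delta(\delta+2)\leq n+\tfrac32+6(2^\delta-1)\leq(n+\tfrac32)2^\delta .
\]

\emph{Case 2: $\mu=0$.} Now $w_a=\mu_a$. If $\mu_a\neq0$, then $G-U_a$ has exactly one component with fewer members than vertices. This component is a tree, say with $u$ vertices, and
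\[
\mu_a\leq u\,2^{\lfloor(n-u)/2\rfloor}.
\]
For even $n$ this is at most $2^m$, and we are done. For odd $n$ it is at most $\frac32\cdot2^m$. Moreover, $\mu_a>2^m$ is possible only if $u\in\{3,5\}$ and all the other components of $G-U_a$ are double edges.

Suppose that this happens for some $a$. Since $\mu=0$, the set $U_a$ does not meet the tree. Hence the component $C$ of $G$ containing $U_a$ has more members than vertices, and $\mu_b=0$ for every member $U_b$ outside $C$. The number $k$ of members of $C$ satisfies $k\leq5$, and also $k\leq n-2$ because the tree has at least two edges. Thus $w(T)\leq\frac32k2^m\leq(n+\frac12)2^m$.
\end{proof}

\subsection{A chain identity}\label{Subsec:Chain}
Two kinds of summands attain equality in Lemma \ref{Lem:Local}: those with $\rho=\eta=s$, and those with $\rho=1$ and $\eta=s^2$. Our construction is built from these two kinds. The second kind appears in the identity below, which decomposes part of an outer product and contains a free vector $g$. Shifting all the outputs by one vector and compensating with a product of sums is a device of Pan \cite{Pan} and Sch\"onhage \cite{Schonhage}. To reach the optimal constant, we apply it to a chain of overlapping squares.

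Fix $s\geq2$ and $L\geq1$. For $\ell\in[L]$, put
\[
I_\ell=\{(\ell-1)(s-1),\dots,\ell(s-1)\},\qquad Q_\ell=I_\ell\times I_\ell,\qquad \kappa_\ell=\ell\,(s-1,s-1).
\]
The $s\times s$ squares $Q_\ell$ are disjoint, except that $Q_\ell\cap Q_{\ell+1}=\{\kappa_\ell\}$. Let
\[
\Pi=Q_1\cup\cdots\cup Q_L,\qquad\Omega=\Pi\setminus\{\kappa_1,\dots,\kappa_{L-1}\}.
\]
Then $|\Omega|=L(s^2-2)+2$. For $\omega\in\Omega\cap Q_\ell$, put $\eps(\omega)=(-1)^\ell$.

\begin{lem}\label{Lem:Chain}
Let $(c_\pi)_{\pi\in\Pi}$ be vectors in a space $W$. There are $g_1,\dots,g_L\in W$ and a function $h:\Omega\to W$ such that, for all linear forms $a_i,b_k$ and all $g\in W$,
\begin{align*}
\sum_{(i,k)\in\Pi}a_i\otimes b_k\otimes c_{(i,k)}
={}&\sum_{(i,k)\in\Omega}\eps(i,k)\,a_i\otimes b_k\otimes\big(h(i,k)+g\big)\\
&+\sum_{\ell=1}^L\Big(\sum_{i\in I_\ell}a_i\Big)\otimes\Big(\sum_{k\in I_\ell}b_k\Big)\otimes\big(g_\ell-(-1)^\ell g\big).
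\end{align*}
\end{lem}

\begin{proof}
Take $g_1=0$ and $g_{\ell+1}=c_{\kappa_\ell}-g_\ell$, and put $h(\omega)=(-1)^\ell(c_\omega-g_\ell)$ for $\omega\in\Omega\cap Q_\ell$. On the right-hand side, the coefficient at such an $\omega$ is
\[
\big(c_\omega-g_\ell+(-1)^\ell g\big)+\big(g_\ell-(-1)^\ell g\big)=c_\omega .
\]
The coefficient at $\kappa_\ell$, for $\ell<L$, is $g_\ell+g_{\ell+1}=c_{\kappa_\ell}$.
\end{proof}

We also need the classical tiling of the plane by notched squares, see \cite{Stein}.

\begin{lem}\label{Lem:Tiling}
The set $\Pi\setminus\{\kappa_L\}$ has $L(s^2-1)$ elements, and $\mathbb Z^2$ is a disjoint union of translates of it.
\end{lem}

\begin{proof}
On $Q'=Q_1\setminus\{\kappa_1\}$, the function $i+sk$ takes each of the values $0,\dots,s^2-2$ once. Hence $\mathbb Z^2$ is tiled by the translates of $Q'$ by the lattice
\[
\Lambda=\{(i,k)\mid i+sk\equiv0\bmod s^2-1\}.
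\]
This lattice contains $\kappa_1$. The set $\Pi\setminus\{\kappa_L\}$ is the disjoint union of the sets $Q'+\ell\kappa_1$ for $0\leq\ell<L$. So it suffices to split each coset of $\mathbb Z\kappa_1$ in $\Lambda$ into runs of $L$ consecutive points.
\end{proof}

\section{Results}\label{Sect:Results}

\subsection{Matrix multiplications}

\subsubsection{Fixed $s$}

\begin{thm}\label{Thm:MM}
Let $\K$ be any field and let $s\geq2$. For all $n_1,n_2,n_3$,
\[
\rank_s(M_{\langle n_1,n_2,n_3\rangle})\geq\frac{s+2}{s(s+1)}\,n_1n_2n_3 .
\]
For fixed $s$ and $n\to\infty$,
\[
\rank_s(M_{\langle n\rangle})=\Big(\frac{s+2}{s(s+1)}+o(1)\Big)n^3 .
\]
\end{thm}

\begin{proof}
By Lemmas \ref{Lem:Rank}, \ref{Lem:Incidence} and \ref{Lem:Local}, an $s$-sparse decomposition with $r$ summands satisfies
\[
s(s+1)r\geq s\sum_t\rho_t+\sum_t(\eta_t+d_t)\geq(s+2)n_1n_2n_3 .
\]
This is the lower bound.

For the upper bound, we use the free vector in Lemma \ref{Lem:Chain} to merge $s$ summands, taken from $s$ different chains, into one product. This is an instance of Pan's trilinear aggregation \cite{Pan}; see \cite{SB} for recent work on aggregating several matrix products.

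\emph{Step 1: a partial product.} Fix $L,H\geq1$, and keep the notation of Section \ref{Subsec:Chain}. We index the rows of the first matrix by pairs $(i,u)$ with $u\in[H]^{s-1}$, and the columns of the second matrix by pairs $(k,w)$ with $w\in[H]$. The inner index is a pair $(\nu,j)\in J=[s]\times\Omega^{s-1}$, which we write as a superscript. Consider the part of the matrix product given by
\begin{equation}\label{Eq:Partial}
\mathcal G=\sum_{u,w}\ \sum_{(\nu,j)\in J}\ \sum_{(i,k)\in\Pi}a^{\nu,j}_{i,u}\otimes b^{\nu,j}_{k,w}\otimes c_{(i,u),(k,w)}.
\end{equation}
For each $(u,w)$, let $h_{u,w}$ be the function that Lemma \ref{Lem:Chain} gives for the vectors $c_{(i,u),(k,w)}$, $(i,k)\in\Pi$.

For an $s$-tuple $v$, let $v[\nu]$ be the tuple obtained by deleting the $\nu$-th entry $v_\nu$. For $v=((i_1,k_1),\dots,(i_s,k_s))\in\Omega^s$ and $z\in[H]^s$, define
\[
P_{v,z}=\Big(\sum_{\nu=1}^s\eps(v_\nu)\,a^{\nu,v[\nu]}_{i_\nu,z[\nu]}\Big)\otimes\Big(\sum_{\nu=1}^sb^{\nu,v[\nu]}_{k_\nu,z_\nu}\Big)\otimes\Big(\sum_{\nu=1}^sh_{z[\nu],z_\nu}(v_\nu)\Big).
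\]
The first two factors are $s$-sparse. We expand them in the sum of all the $|\Omega|^sH^s$ tensors $P_{v,z}$. A \emph{diagonal term} uses the same $\nu$ in both factors, and the remaining terms are \emph{cross terms}.

\emph{Step 2: the diagonal terms.} Fix $\nu$, $z$ and $j=v[\nu]$, and put $(u,w)=(z[\nu],z_\nu)$. As $v_\nu$ runs over $\Omega$, the third factor is $h_{u,w}(v_\nu)+g$, where $g$ does not depend on $v_\nu$. So the corresponding diagonal terms form the sum over $\Omega$ in Lemma \ref{Lem:Chain}. After adding the $L$ other summands of that lemma, which are $s$-sparse, we obtain the innermost sum of \eqref{Eq:Partial}. For each $\nu$, the map $z\mapsto(u,w)$ is a bijection. Hence the diagonal terms and $sL|\Omega|^{s-1}H^s$ added summands together give $\mathcal G$.

\emph{Step 3: the cross terms.} For $\nu\neq\nu'$, the monomial
\[
a^{\nu,v[\nu]}_{i_\nu,z[\nu]}\otimes b^{\nu',v[\nu']}_{k_{\nu'},z_{\nu'}}
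\]
does not depend on $z_\nu$. So the sum of these cross terms over $z_\nu$ is cancelled by a single $1$-sparse summand. In total, $s(s-1)|\Omega|^sH^{s-1}$ such summands suffice. We conclude that
\[
\rank_s(\mathcal G)\leq H^s|\Omega|^{s-1}\Big(|\Omega|+sL+\frac{s(s-1)|\Omega|}H\Big).
\]

\emph{Step 4: covering $M_{\langle n\rangle}$.} Let $n\to\infty$ with $s,L,H$ fixed. After increasing $n$ by a bounded amount, we may assume that $H^{s-1}|J|$ divides $n$. Index the rows by $[n/H^{s-1}]\times[H]^{s-1}$ and the columns by $[n/H]\times[H]$, and split the inner indices into $n/|J|$ copies of $J$. The rectangle $[n/H^{s-1}]\times[n/H]$ meets
\[
(1+o(1))\frac{n^2}{H^sL(s^2-1)}
\]
tiles of Lemma \ref{Lem:Tiling}. For each such tile and each copy of $J$, take a copy of $\mathcal G$. In it, set to zero the outputs at the corner $\kappa_L$ and all the symbols that fall outside the matrices. These tensors add up to $M_{\langle n\rangle}$. Since $|J|=s|\Omega|^{s-1}$, we get
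\[
\limsup_{n\to\infty}\frac{\rank_s(M_{\langle n\rangle})}{n^3}\leq\frac{|\Omega|+sL+s(s-1)|\Omega|/H}{sL(s^2-1)} .
\]
Let $H\to\infty$ and then $L\to\infty$. As $|\Omega|=L(s^2-2)+2$, the right-hand side tends to
\[
\frac{s^2+s-2}{s(s^2-1)}=\frac{s+2}{s(s+1)}.\qedhere
\]
\end{proof}

For $s=2,3,4$ the constants are $2/3$, $5/12$ and $3/10$. The construction needs large matrices and counts only products, so we make no claim about its practical speed.

\subsubsection{Growing $s$}
The set $J$ above is exponentially large in $s$. We can avoid this at the cost of a logarithmic factor. We replace the chain identity by interpolation along lines, as in the local decoding of Reed--Muller codes \cite{Yekhanin}. We treat the cross terms by a device similar to the covers of dense graphs by induced matchings in \cite{BLM,AMS}.

\begin{thm}\label{Thm:Growing}
Let $\chr(\K)=0$. There is an absolute constant $C$ such that, whenever $2\leq s\leq n^{1/5}$,
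\[
\frac{n^3}s\leq\rank_s(M_{\langle n\rangle})\leq C(\log s)^3\,\frac{n^3}s .
\]
\end{thm}

\begin{proof}
The lower bound follows from Theorem \ref{Thm:MM}. For the upper bound, put $h=\max(2,\lceil\log_2s\rceil)$, $\ell=\lfloor\log_hs\rfloor$ and $D=\ell(h-1)$. Then $1\leq\ell\leq h$ and $D+1\leq h^2$. Consider the grids
\[
E=\{0,\dots,h-1\}^\ell,\quad J=\{0,\dots,h^4-1\}^\ell,\quad X=\{0,\dots,h^4+h^3-1\}^\ell .
\]
We have $s/h<|E|\leq s$, $|J|\leq s^4$ and $|X|=(1+1/h)^\ell|J|\leq3|J|$. Also $j+\tau\nu\in X$ for all $j\in J$, $\nu\in E$ and $\tau\in\{0,\dots,D\}$. For $\nu\in E$ and $\xi\in X$, define
\[
F_\nu(\tau,\xi)=\prod_{i=1}^\ell\ \prod_{\substack{0\leq y<h\\y\neq\nu_i}}\frac{\xi_i-y\tau}{\nu_i-y},\qquad
\lambda_\tau=\frac{(-1)^{D-\tau}}{\tau!\,(D-\tau)!}.
\]
As a polynomial in $\tau$, the expression $F_{\nu'}(\tau,j+\tau\nu)$ has degree at most $D$. Its coefficient of $\tau^D$ is the Kronecker delta $\delta_{\nu\nu'}$. Taking the $D$-th finite difference gives
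\begin{equation}\label{Eq:Decode}
\sum_{\tau=0}^D\lambda_\tau F_{\nu'}(\tau,j+\tau\nu)=\delta_{\nu\nu'} .
\end{equation}

Next let $m=\lceil5\log_2s\rceil$, so that $2^m\leq2n$ and $(3/4)^m\leq s^{-2}$. If $\Delta$ is the Hamming distance between two independent uniform words in $\{0,1\}^m$, the expectation of $2^{-\Delta}$ is $(3/4)^m$. Hence there are words $\chi_\nu$, $\nu\in E$, whose distances satisfy
\begin{equation}\label{Eq:Code}
\sum_{\nu\neq\nu'}2^{-\Delta(\chi_\nu,\chi_{\nu'})}\leq1 .
\end{equation}
Let $z$ be a $2\times m$ array of bits, with rows numbered $0$ and $1$. Let $u_\nu(z)\in\{0,1\}^m$ take from each column the bit in the row specified by $\chi_\nu$, and let $w_\nu(z)$ take the other bit. Then $z\mapsto(u_\nu(z),w_\nu(z))$ is a bijection, while $(u_\nu(z),w_{\nu'}(z))$ takes only $4^m2^{-\Delta(\chi_\nu,\chi_{\nu'})}$ values.

We now decompose
\[
\mathcal M=M_{\langle2^m,|E||J|,2^m\rangle}=\sum_{u,w\in\{0,1\}^m}\ \sum_{(\nu,j)\in E\times J}a_u^{\nu,j}\otimes b_w^{\nu,j}\otimes c_{u,w}.
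\]
Put $a_u^{\nu,j}=0$ and $b_w^{\nu,j}=0$ for $j\notin J$. Take the sum, over all $z$, $\tau\in\{0,\dots,D\}$ and $\xi\in X$, of the $s$-sparse summands
\[
\Big(\sum_{\nu\in E}a^{\nu,\xi-\tau\nu}_{u_\nu(z)}\Big)\otimes\Big(\sum_{\nu\in E}b^{\nu,\xi-\tau\nu}_{w_\nu(z)}\Big)\otimes\Big(\lambda_\tau\sum_{\nu\in E}F_\nu(\tau,\xi)\,c_{u_\nu(z),w_\nu(z)}\Big).
\]
By \eqref{Eq:Decode}, the diagonal terms with given $\nu$, $z$ and $j=\xi-\tau\nu\in J$ add up to
\[
a^{\nu,j}_{u_\nu(z)}\otimes b^{\nu,j}_{w_\nu(z)}\otimes c_{u_\nu(z),w_\nu(z)} .
\]
So all the diagonal terms add up to $\mathcal M$. By \eqref{Eq:Code}, the cross terms with given $(\tau,\xi)$ involve at most $4^m$ distinct monomials $a\otimes b$. We cancel them with one summand per monomial. Therefore
\[
\rank_s(\mathcal M)\leq2\cdot4^m(D+1)|X|\leq\frac{6h^3}s\cdot4^m|E||J| .
\]

Finally, pad the three dimensions of $M_{\langle n\rangle}$ to multiples of $2^m$, $|E||J|$ and $2^m$, and split the result into copies of $\mathcal M$. Since $2^m\leq2n$ and $|E||J|\leq n$, the padded dimensions are at most $3n$, $2n$ and $3n$. Hence $\rank_s(M_{\langle n\rangle})\leq108h^3n^3/s$, where $h\leq2\log_2s$.
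\end{proof}

This theorem does not improve the known bounds on the exponent of matrix multiplication, and we do not claim that the range $s\leq n^{1/5}$ is the largest possible.

\subsection{Determinants}
From now on $\chr(\K)\neq2$, $n\geq2$ and $m=\lfloor n/2\rfloor$. For $\eps=\pm1$, put
\[
\phi_\eps(i,j)=\eps\,(x_i-\eps x_j)\otimes(x_i+\eps x_j),\qquad\psi_\eps(i,j)=x_i\otimes(x_j+\eps x_i).
\]
Expanding both sides shows that $\phi_\eps(i,j)=\psi_\eps(i,j)-\psi_\eps(j,i)$.

\subsubsection{Even size}
We first give a short derivation of the formula of \cite{JKK}, since the odd case uses the same computation. Let $n=2m$ and define
\[
F_\eps=\sum\sgn(i_1,j_1,\dots,i_m,j_m)\ \phi_\eps(i_1,j_1)\otimes\cdots\otimes\phi_\eps(i_m,j_m),
\]
where the sum runs over the $n!/2^m$ permutations with $i_b<j_b$ for all $b$. The tensor $F_\eps$ is unchanged if we replace $\phi_\eps$ by $\psi_\eps$ and sum over all permutations.

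Expand this second expression. A term that takes $\eps x_{i_b}\otimes x_{i_b}$ from the $b$-th factor does not involve $j_b$, except through the sign. If it does so for two values $b$ and $b'$, it is cancelled by exchanging $j_b$ and $j_{b'}$. Thus $F_\eps=\det_n+\eps R$, where $R$ does not depend on $\eps$, and
\begin{equation}\label{Eq:Even}
{\det}_n=\tfrac12(F_{+1}+F_{-1}).
\end{equation}
This formula has $n!/2^{m-1}$ summands.

\subsubsection{Odd size}
Let $n=2m+1$. The following construction is modelled on the five-term formula for $\det_3$ found in \cite{KJK}. For $z\in[n]$, define $F_\eps(z)$ as above, but summing over the permutations $(z,i_1,j_1,\dots,i_m,j_m)$ with $i_b<j_b$ and using their signs. It has $(n-1)!/2^m$ summands. The same expansion gives $F_\eps(z)=D(z)+\eps R(z)$, where
\[
\sum_zx_z\otimes D(z)={\det}_n .
\]
Each term of $R(z)$ involves neither $z$ nor one particular $j_b$, except through the sign. Exchanging these two indices shows that $\sum_zR(z)=0$. Hence
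\begin{equation}\label{Eq:Odd}
{\det}_n=\frac12\sum_{z=1}^n\Big((x_z+x_1)\otimes F_{+1}(z)+(x_z-x_1)\otimes F_{-1}(z)\Big),
\end{equation}
because the right-hand side equals $\sum_zx_z\otimes D(z)+x_1\otimes\sum_zR(z)$. The second group of summands vanishes for $z=1$. So \eqref{Eq:Odd} is a $2$-sparse decomposition with $(2n-1)(n-1)!/2^m$ summands.

\begin{thm}\label{Thm:Det}
Let $\chr(\K)\neq2$. If $n=2m\geq2$, then
\[
\rank_2({\det}_n)=\frac{n!}{2^{m-1}} .
\]
If $n=2m+1\geq5$, then
\[
\Big(2-\frac6{2n+3}\Big)\frac{n!}{2^m}\leq\rank_2({\det}_n)\leq\Big(2-\frac1n\Big)\frac{n!}{2^m}.
\]
\end{thm}

\begin{proof}
The upper bounds are \eqref{Eq:Even} and \eqref{Eq:Odd}. The tensor $\det_2$ is a matrix of rank $2$. For $n\geq4$, divide the total weight $2n\cdot n!$ of Lemma \ref{Lem:DetTotal} by the bound of Lemma \ref{Lem:DetLocal}.
\end{proof}

The table compares Theorem \ref{Thm:Det} with the earlier $2$-sparse formula, and with the upper bound \eqref{Eq:Bell} on the unrestricted rank.
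\[
\begin{array}{l|ccccc}
n&4&5&6&7&8\\\hline
\text{formula of \cite{JKK}}&12&60&180&1260&5040\\
\text{upper bound on }\rank_2&12&54&180&1170&5040\\
\text{lower bound on }\rank_2&12&47&180&1038&5040\\
\text{upper bound on }\rank&12&42&178&821&4021
\end{array}
\]

\begin{cor}\label{Cor:Last}
Let $\chr(\K)\neq2$. Then $\rank_2(\det_n)=\rank(\det_n)$ if and only if $n\leq4$.
\end{cor}

\begin{proof}
The cases $n\leq2$ are clear. For $n=3$ and $n=4$, the formulas \eqref{Eq:Odd} and \eqref{Eq:Even} have $5$ and $12$ summands, and these are the tensor ranks. For $5\leq n\leq7$, the table shows that the two ranks differ.

For larger $n$, put $\theta_n=2^{n/2}B_n/n!$. The recurrence $B_n=\sum_k\binom{n-1}kB_{n-1-k}$ gives
\[
\theta_n=\frac1n\sum_{k=0}^{n-1}\frac{2^{(k+1)/2}}{k!}\,\theta_{n-1-k}<\frac6n\max_{k<n}\theta_k ,
\]
since $\sqrt2\,e^{\sqrt2}<6$. The values $B_0,\dots,B_5=1,1,2,5,15,52$ give $\theta_k\leq5/2$ for $k\leq5$. By induction, $\theta_n<15/n$ for $n\geq6$. For $n\geq8$, Theorem \ref{Thm:Det} then yields
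\[
\rank({\det}_n)\leq B_n<2\cdot\frac{n!}{2^{n/2}}\leq\rank_2({\det}_n).\qedhere
\]
\end{proof}

Finally, we relate these formulas to the $l_1$-penalty used in \cite{KJK}. Let $\K=\mathbb R$ and write $\det_n=\sum_t\lambda_tT_t$, where every factor of $T_t$ is of the form $x_i$ or $x_i\pm x_j$ with $i\neq j$. Following Derksen's computation of the nuclear norm \cite{Derksen}, take the inner product with $\det_n$. Since $|\langle T_t,\det_n\rangle|\leq\mu(T_t)\leq2^m$, we obtain $\sum_t|\lambda_t|\geq n!/2^m$. Both \eqref{Eq:Even} and \eqref{Eq:Odd} attain this bound. Thus, for every even $n$, the formula \eqref{Eq:Even} minimizes the $l_1$-norm and the number of summands at the same time, among all exact decompositions in this dictionary.

\end{document}
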